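# Fake News Detection via Crowd Signals under a Colluding Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform can send only a few news items to fact-checkers, and it chooses them from users' flags. Tschiatschek et al. proposed learning each user's accuracy, and found in simulations that this withstands a majority of spammers who err independently at a fixed rate. We allow all users outside an unknown honest set to collude, to know which news is fake, and to adapt to everything that has happened. Our benchmark is the best policy that is told who is honest and how accurate they are.

We give a polynomial-time algorithm, INQUEST, that needs no bound on the size of the coalition. When news lasts one epoch, its regret is $\tilde O((nM)^{1/3}(kT)^{2/3})$ for $n$ users, $T$ epochs, and $M$ items and $k$ checks per epoch. When news persists, it approaches the optimal competitive ratio $1-1/e$. The algorithm relies on the order in which flags are cast. Assuming subexponential hardness of learning parity with noise, we prove that the exponent $2/3$ is optimal in polynomial time, and that without this order no polynomial-time algorithm obtains any constant fraction of the benchmark.

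## 1 Introduction

A flagging tool can be used by the people who produce fake news. They can operate many accounts, flag accurately until they are trusted, and then direct the fact-checkers to the wrong stories. A platform needs to know whether it can still obtain the full value of its honest users' flags, without knowing who those users are.

**Detection via track records.** The algorithm DETECTIVE [1] learns a confusion matrix for every user and combines flags by Bayes' rule. Its regret bound assumes that every user follows a fixed matrix, and contains a factor that can be exponential in the number of users. The spammers in its experiments also follow fixed matrices, so their flags become useful once inverted. Against collusion, even exact confusion matrices do not suffice (Proposition 1).

**Detection via exhaustive search.** One can treat every candidate honest set as an expert in a bandit algorithm. This tolerates collusion, but there are $2^n$ experts. Logistic regression is efficient, but under collusion its model is misspecified, and a small log loss does not guarantee good decisions.

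### 1.1 Leveraging the order of flags

We begin by trusting everyone. If all trusted users were honest, their flags would be worth at least as much as those of the honest subset. Our forecast of our own utility is therefore optimistic.

Occasionally we buy the labels of past news and replay the flags in the order they were cast. Each user is charged for the drop in the forecast caused by their response. The charges add up to the gap between forecast and outcome, so a persistent gap forces a large charge on someone, who is then expelled. An honest response is a fresh coin toss, whatever preceded it, so the coalition cannot frame an honest user.

### 1.2 Our Contributions

- We give a polynomial-time algorithm with sublinear regret against the Bayes-optimal use of the honest crowd, for every adaptive coalition, in the one-epoch setting analyzed in [1]. For persistent news, which [1] treats only experimentally, it approaches the optimal ratio $1-1/e$ (Theorem 1).
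- We show that the order of flags is what makes this tractable. Without it, every constant ratio is cryptographically hard (Theorem 2).
- Under the same assumption, our regret exponent is optimal in polynomial time (Theorem 3). On the instances in both lower bounds, exponential time gives regret $O(\sqrt{nMT})$.

As in the inference rule of [1], priors are known and who sees an item is independent of its label. The coalition controls flags, not the spread.

## 2 Related Work

**Contemporary results.** Kim et al. [2] schedule fact-checks with equally reliable users. Gocmen et al. [3] schedule reviews of content whose popularity evolves. Selvam et al. [4] study coordinated manipulation of crowdsourced fact-checking. Sun and Wang [5] learn with hidden Byzantine teammates, using a decision oracle and with regret that grows with the number of joint actions.

**Assigning blame.** The closest idea is the influence limiter of Resnick and Sami [6], which credits raters in time order with their effect on a quadratic score. Its guarantees concern that score, whereas ours concern budgeted decisions. Alon et al. [7] use likelihood ratios to prove, non-constructively, that a single deviator from a known random strategy can be identified. We also borrow optimism with elimination from reinforcement learning [8], and testing by betting [9].

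**Crowdsourcing with expert validation.** Our honest users follow the Dawid–Skene model [10]. Steinhardt et al. [11] and Zeng and Shen [12] tolerate an adversarial majority using a few verified labels. They assign enough workers to recover the truth almost exactly. Here audiences are given and may be weakly informative, and the target is their exact Bayes value. We know of no earlier polynomial-time algorithm that attains it against an adaptive majority.

**Online matching and hardness.** Our selection rule adapts Ranking [13] and Perturbed Greedy [14], with the analysis of Devanur et al. [15]. Earlier computational barriers to online learning include [16, 17].

## 3 The Model

There is a set $U$ of $n$ users. An unknown subset $H$ is honest, and the other users form the coalition.

> **Protocol 1.** In each epoch $t=1,\dots,T$:
> 1. At most $M$ items are born, and their labels are drawn.
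> 2. Each unblocked item reaches new viewers, and its value is announced.
> 3. The new viewers respond one at a time, in an order chosen adaptively by the coalition.
> 4. The platform checks at most $k\le M$ items and blocks those that are fake.

### 3.1 News Generation and Spread

The list of items is arbitrary and fixed in advance. Item $a$ is born in epoch $t_a$, when the platform learns its prior $\omega_a$. Its hidden label is $y(a)\sim\mathrm{Bernoulli}(\omega_a)$, where $1$ means fake.

The *spread* of $a$ is a random process that produces, in each epoch $t\ge t_a$, a set of new viewers and a value $\mathrm{val}^t(a)\in[0,1]$. The value is a supermartingale and vanishes for $t\ge t_a+\ell$, where $\ell$ is a known lifetime. The normalized number of future viewers used in [1] is an example. Labels and spreads are mutually independent, and flags do not affect the spread.

When $\ell>1$, we assume that once an item is $\ell$ epochs old, the platform can simulate its spread from any observed initial segment. A fitted cascade model, as suggested in [1], serves this purpose. No simulator is needed when $\ell=1$.

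### 3.2 Users' Flagging Activity

Each viewer gives one *response* per item: $1$ for a flag and $0$ otherwise. An honest user $u$ flags with an unknown probability $\theta_{u,y(a)}$. This covers all user types in [1], including abstainers and spammers.

The coalition chooses its members' responses arbitrarily. It knows $H$, $\theta$, the list of items and the algorithm, and it sees every random draw made so far. Each new draw is *fresh*: it has its stated law given the entire past.

The platform sees the responses and their order. If the coalition cannot see the current epoch's honest responses, any fixed order fits this model, so no timestamps are needed.

### 3.3 Selecting News for the Expert

Checking an item reveals its label. Any unchecked item may be checked, even after its value has vanished.

### 3.4 Objective: Matching the Honest Crowd

Checking $a$ in epoch $t$ earns $y(a)\,\mathrm{val}^t(a)$. Let $\mathrm{Util}(\mathrm{ALGO})$ be the expected total. Let OPT be the best policy that reads only honest responses and knows $H$, $\theta$, the list of items and the laws of their spreads. Set
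$$\mathrm{Regret}(\mathrm{ALGO})=\mathrm{Util}(\mathrm{OPT})-\mathrm{Util}(\mathrm{ALGO}).$$
For $\ell=1$ and $H=U$, this is the regret of [1].

## 4 Our Methodology

Fix $0<\epsilon\le1/2$. Put $(c,L)=(1,1)$ if $\ell=1$, and $(c,L)=(1-1/e,\lceil\ell/\epsilon\rceil)$ otherwise. Define
$$K=kL,\quad \lambda=\epsilon/K,\quad J=\lceil M/k\rceil,\quad \rho=\epsilon/J,\quad \Gamma=nT(MT+1)^2.$$
We cut time into *blocks* of $L$ epochs, with a uniformly random offset. A block's items are those born in it. Each item receives a uniform rank $r_a\in[0,1]$ at birth.

A *scenario* lists, for the block's items, the labels, the ranks, and the spreads and responses that would occur during the block if nothing were checked. A *block policy* checks only the block's items, and only during the block. Its utility lies in $[0,K]$.

### 4.1 Selecting News: Fixed Users' Params

Fix a trusted set $R\subseteq U$ and parameters $\hat\theta$. Let $\mathbb P$ be the law of the scenario when every user is honest with parameters $\hat\theta$. Let $w^t(a)$ be $\mathrm{val}^t(a)$ times the $\mathbb P$-posterior probability that $a$ is fake, given the trusted responses so far. Write $g(r)=e^{r-1}$.

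> **Algorithm 1 (RANKX).** In each epoch, check the $k$ unchecked items of the block with the largest scores, or all of them if fewer remain. Break ties by a fixed order. The score is $w^t(a)$ if $\ell=1$, and $(1-g(r_a))\,w^t(a)$ otherwise.

For $\ell=1$ this is the rule TOPX of [1], restricted to $R$. Let $V$ denote the utility of RANKX.

**Lemma 1.** *If a block policy reads only responses from $R$, does not use the ranks, and has utility $V^*$, then $\mathbb E_{\mathbb P}V\ge c\,\mathbb E_{\mathbb P}V^*$.*

*Proof.* For $\ell=1$, RANKX is optimal, so let $\ell>1$. Let $\mathcal F_t$ be generated by all ranks and by the scenario's spreads and trusted responses through epoch $t$. Then $w^t(a)=\mathbb E[y(a)\mathrm{val}^t(a)\mid\mathcal F_t]$ is a nonnegative supermartingale for $t\ge t_a$.

Items are independent, so by backward induction we may assume that the rival policy ignores items it has already checked. Its check times $\sigma_a$ are then stopping times, as are the check times $\tau_a$ of RANKX. Let $\beta_t$ be the $k$th largest score available to RANKX in epoch $t$, or $0$ if fewer than $k$ items are available. Set $w^\infty=\beta_\infty=0$. The scores checked in epoch $t$ sum to at least $k\beta_t$, so
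$$\mathbb E V\ge\mathbb E\Big[\sum_a g(r_a)w^{\tau_a}(a)+k\sum_t\beta_t\Big]\ge\sum_a\mathbb E\big[g(r_a)w^{\tau_a}(a)+\beta_{\sigma_a}\big].$$

Fix $a$, and let $\beta^-_t$ be the thresholds when RANKX is run without $a$. By induction, every item available in that run is available in the original run, so $\beta_t\ge\beta_t^-$. Write $w=w^{\sigma_a}(a)$ and $\beta=\beta^-_{\sigma_a}$. Neither depends on $r_a$.

The two runs agree until $a$ is checked, so $(1-g(r_a))w>\beta$ implies $\tau_a\le\sigma_a$. Optional stopping gives
$$\mathbb E[g(r_a)w^{\tau_a}(a)]\ge\mathbb E\big[g(r_a)\,w\,\mathbf 1\{\tau_a\le\sigma_a\}\big].$$
Hence the term for $a$ is at least the expectation of
$$\beta+w\int_0^1 g(r)\,\mathbf 1\{(1-g(r))w>\beta\}\,dr.$$
If $\beta<(1-1/e)w$, the integral equals $1-\beta/w-1/e$. So in all cases this expression is at least $(1-1/e)w$. Sum over $a$. ∎

### 4.2 Selecting News: Learning Users' Params

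Suppose we have counted $N_{u,y}$ responses of $u$ on items with label $y$, of which $N^+_{u,y}$ were flags. We use Laplace's rule $\hat\theta_{u,y}=(N^+_{u,y}+1)/(N_{u,y}+2)$.

Let $\mathbb B$ be the law of the scenario when all users are honest, with parameters drawn independently from $\mathrm{Beta}(1+N^+_{u,y},\,1+N_{u,y}-N^+_{u,y})$. Under $\mathbb B$, responses revealed in any order follow Laplace's rule with running counts.

Let $q_j(x)$ be the probability that this rule gives to the $j$th counted response being $x$. For an honest responder, let $p_j(x)$ be the true probability. Laplace's rule gives a string of length $N$ with $N^+$ ones the probability $1/\big((N+1)\binom N{N^+}\big)$, while an i.i.d. law gives it at most $1/\binom N{N^+}$. Thus, over any initial segment of one honest user's counted responses,
$$\prod_j\frac{p_j(x_j)}{q_j(x_j)}\le(MT+1)^2. \tag{1}$$

### 4.3 Our Algorithm INQUEST

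A block's *transcript* lists, in order, everything that happened to each of its items during the block before that item was checked. A *chance step* records a newborn item's label and rank, or one epoch of an item's spread. A *response step* records one response. The platform fills in the labels afterwards by buying them.

For a block in which RANKX is run, define
$$Z_j=1-\lambda\,\mathbb E_{\mathbb B}[\,V\mid\text{the variables in the first $j$ steps have their recorded values}\,].$$
Then $Z_j\in[1-\epsilon,1]$. The sequence starts at $1-\lambda\bar V$, where $\bar V=\mathbb E_{\mathbb B}V$, and ends at $1-\lambda V$ for the realized utility $V$. It has three further properties.

- At a chance step, $Z_{j-1}$ is the true conditional mean of $Z_j$, because $\mathbb B$ gives that step its true law.
- At a response step, $Z_{j-1}=q_j(0)Z_j^0+q_j(1)Z_j^1$, where $Z_j^x$ is the value of $Z_j$ if the response is $x$.
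- If the responder is not trusted, then $Z_j=Z_{j-1}$.

To *score* a trusted response, we compute estimates $\tilde Z_j^0$ and $\tilde Z_j^1$. Each averages $1-\lambda V$ over $(MT)^2$ independent simulated completions of the block under $\mathbb B$. We then multiply the responder's blame $W_u$ by $F_j(x_j)$, where
$$F_j(x)=\frac{\tilde Z_j^{x}}{q_j(0)\tilde Z_j^0+q_j(1)\tilde Z_j^1}\le2. \tag{2}$$

> **Algorithm 2 (INQUEST).** Start with $R=U$, all $W_u=1$, and zero counts. Call a block *free* unless step 2 has reserved it. In each free block:
> 1. With probability $\rho$, *observe*: check nothing. Otherwise *play*: run RANKX, and after the block mark it as *tested* with probability $\rho$.
> 2. If the block was observed or tested, reserve the next $J$ blocks to buy all its missing labels.
> 3. If it was tested, replay its transcript and score the trusted responses by (2). As soon as some $W_u\ge\Gamma$, remove $u$ from $R$ and stop the replay.
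> 4. If it was observed or tested, add all responses in its transcript to the counts.

**Analysis.** We first show why track records alone are not enough.

**Proposition 1.** *Against a coalition, TOPX can earn only an $O(1/M)$ fraction of $\mathrm{Util}(\mathrm{OPT})$, even when given every user's exact confusion matrix.*

*Proof.* Take $k=\ell=1$, unit values, priors $1/M$, and $M$ even. Half of the items are seen only by an honest user with $\theta_u=(1/M,1)$. Each is flagged with probability at least $1/M$, and then has posterior in $[1/2,2/3]$. So OPT earns $\Omega(1)$ per epoch.

The other items are seen only by $\lceil\log_2 (2M)\rceil$ colluders, who copy a single response with parameters $(1/3,2/3)$. Except with probability $(2/3)^{M/2}$, they flag some item. TOPX gives such items posterior above $2/3$ and checks one of them, but their true posterior is at most $2/M$. ∎

**Theorem 1.** *Let $\Lambda=\ln(2nMT)$. INQUEST uses $\mathrm{poly}(n,M,T)$ arithmetic operations and simulator calls. For every $H$, $\theta$ and coalition strategy,*
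$$\mathrm{Util}(\mathrm{INQUEST})\ge(1-6\epsilon)\,c\,\mathrm{Util}(\mathrm{OPT})-O\!\left(\frac{nML\Lambda}{\epsilon^2}\right).$$
*In particular, for $\ell=1$ and $\epsilon=\min\{1/2,(nM\Lambda/(kT))^{1/3}\}$,*
$$\mathrm{Regret}(\mathrm{INQUEST})=O\big((nM\Lambda)^{1/3}(kT)^{2/3}\big).$$

The proof uses three lemmas. If the horizon interrupts steps 2–4, we complete them for the analysis, which changes no utility.

For martingale arguments, we add all test coins and simulation seeds to the filtration at time zero, without showing them to the coalition. Chance steps and honest responses remain fresh. In this filtration, before each step occurs, it is determined whether the step will be counted or replayed, and what the functions $q_j$ and $F_j$ are.

**Lemma 2 (honest users are safe).** *With probability at least $1-1/T$, no honest user is ever removed.*

*Proof.* Fix $u\in H$, and put $F_j=1$ on unscored responses. Consider the running product of $F_j(x_j)q_j(x_j)/p_j(x_j)$ over the counted responses of $u$. Each factor has conditional mean at most $\sum_xF_j(x)q_j(x)=1$. The product is therefore a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever reaches $nT$ with probability at most $1/(nT)$. By (1), it must reach $nT$ if $W_u\ge\Gamma$. Take a union bound over $H$. ∎

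Index blocks by $i$. Let $I_{\rm free}$, $I_{\rm play}$ and $I_{\rm test}$ be the sets of free, played and tested blocks.

**Lemma 3 (the forecast is realized).**
$$\mathbb E\sum_{I_{\rm play}}V_i\ge(1-\epsilon)\,\mathbb E\sum_{I_{\rm play}}\bar V_i-\frac{n\ln(4e\Gamma)}{\rho\lambda}.$$

*Proof.* Let $D_i=\ln(1-\lambda V_i)-\ln(1-\lambda\bar V_i)$. This is the sum of the increments $\ln(Z_j/Z_{j-1})$ over block $i$. Split $\sum_{I_{\rm test}}D_i$ into three parts.

*Steps after a replay stops.* In each block these telescope to at most $\ln2$. At most $n$ replays stop, so they contribute at most $n\ln2$.

*Replayed chance steps.* Their total has nonpositive expectation, by Jensen's inequality.

*Replayed responses.* Untrusted responses contribute zero. Over the scored ones,
$$\sum_j\ln F_j(x_j)=\sum_u\ln W_u\le n\ln(2\Gamma).$$
Given the transcript, each estimate $\tilde Z_j^x$ is unbiased, with standard deviation at most $1/(4MT)$. The logarithm is $2$-Lipschitz on $[1/2,1]$, so
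$$\mathbb E\,\big|\ln F_j(x_j)-\ln(Z_j/Z_{j-1})\big|\le\frac1{MT}.$$
There are at most $nMT$ responses, so these errors total at most $n$ in expectation.

Altogether, $\mathbb E\sum_{I_{\rm test}}D_i\le n\ln(4e\Gamma)$. The test coin is tossed after $D_i$ is determined, so the left side equals $\rho\,\mathbb E\sum_{I_{\rm play}}D_i$. Finally, $-z/(1-z)\le\ln(1-z)\le-z$ gives $D_i\ge\lambda\bar V_i-\lambda V_i/(1-\epsilon)$. ∎

Let $\mathbb H$ be the true law of a scenario with the coalition's responses deleted. Let $O_i$ be the largest expected utility under $\mathbb H$ of a policy for block $i$. Given the offset, $O_i$ is deterministic.

**Lemma 4 (the forecast is optimistic).**
$$\mathbb E\sum_{I_{\rm free}}\bar V_i\ge(1-\epsilon)\,c\,\mathbb E\sum_{I_{\rm free}}O_i-\frac{36\,n\ln(MT+1)}{\rho\lambda}-k.$$

*Proof.* Write $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$ for the Hellinger distance. For $0\le f\le K$, the triangle inequality gives
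$$\big|\sqrt{\mathbb E_Pf}-\sqrt{\mathbb E_Qf}\big|\le\sqrt K\,h(P,Q).$$
For a free block $i$, let $h_i=h(\mathbb B,\mathbb P)$, and let $h_i'$ be the distance between $\mathbb H$ and the corresponding marginal of $\mathbb B$.

If $H\subseteq R$, Lemma 1 applies to the policy attaining $O_i$. With $V^*$ its utility,
$$\sqrt{cO_i}\le\sqrt{c\,\mathbb E_{\mathbb P}V^*}+\sqrt K(h_i+h_i')\le\sqrt{\bar V_i}+\sqrt K(2h_i+h_i').$$
Squaring, and using $(a+b)^2\le a^2/(1-\epsilon)+b^2/\epsilon$, gives
$$\bar V_i\ge(1-\epsilon)cO_i-(8h_i^2+2h_i'^2)/\lambda. \tag{3}$$

*Bounding $h_i$.* Condition on the labels and spreads, and let $m_{u,y}$ be the number of responses of $u$ on label-$y$ items in the scenario. The squared distance between $\mathrm{Bernoulli}(\vartheta)$ and $\mathrm{Bernoulli}(\hat\theta)$ is at most $(\vartheta-\hat\theta)^2/(\hat\theta(1-\hat\theta))$. Its mean under the Beta law is at most $1/(N_{u,y}+3)$. The squared distance is convex, subadditive on products, and at most $2$. Hence
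$$h_i^2\le\mathbb E\sum_{u,y}\min\Big\{2,\frac{m_{u,y}}{N_{u,y}+1}\Big\}\le2\,\mathbb E\sum_{u,y}\ln\frac{N_{u,y}+m_{u,y}+1}{N_{u,y}+1},$$
where the expectation is over the block's labels and spreads. With probability $\rho$ the block is observed, and then each $N_{u,y}$ grows by $m_{u,y}$. Telescoping yields
$$\rho\,\mathbb E\sum_{I_{\rm free}}h_i^2\le4n\ln(MT+1).$$

*Bounding $h_i'$.* The squared distance is at most the KL divergence of $\mathbb H$ from the marginal of $\mathbb B$. If the block is observed, that divergence is the expected sum of $\ln(p_j(x_j)/q_j(x_j))$ over its honest responses. The same terms in tested blocks have nonnegative conditional means. So (1) gives
$$\rho\,\mathbb E\sum_{I_{\rm free}}h_i'^2\le2n\ln(MT+1).$$

Now sum (3). Since $\sum_iO_i\le kT$, the exceptional event in Lemma 2 costs at most $k$. ∎

*Proof of Theorem 1.* A check with positive value occurs at most $\ell-1$ epochs after the item's birth. A block boundary separates the two with probability at most $(\ell-1)/L\le\epsilon$. The checks that OPT makes during a block on that block's items define a block policy, since all other items can be simulated independently. Hence $\mathbb E\sum_iO_i\ge(1-\epsilon)\mathrm{Util}(\mathrm{OPT})$.

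Given the offset, a block is reserved with probability at most $2\rho J=2\epsilon$. Therefore
$$\mathbb E\sum_{I_{\rm free}}O_i\ge(1-3\epsilon)\,\mathrm{Util}(\mathrm{OPT}).$$
The forecast $\bar V_i$ is determined before the choice between observing and playing, so $\mathbb E\sum_{I_{\rm play}}\bar V_i=(1-\rho)\,\mathbb E\sum_{I_{\rm free}}\bar V_i$. Combine these facts with Lemmas 3 and 4, using $\rho\le\epsilon$ and $1/(\rho\lambda)\le2ML/\epsilon^2$. The regret bound follows from $\mathrm{Util}(\mathrm{OPT})\le kT$.

The algorithm makes at most $2n(MT)^3$ simulations, each of polynomial size. When $\ell=1$, all chance steps precede the responses, so only responses need to be simulated. ∎

**The ratio $1-1/e$ is optimal as $\ell$ grows.** Take $k=1$. Every $\ell$ epochs, release $\ell$ items that are certainly fake. Their values drop from $1$ to $0$, one per epoch, in a uniformly random order fixed in advance. OPT knows the order and earns $\ell$ per batch. For the platform this is the random upper-triangular matching instance, on which every online algorithm earns at most $(1-1/e+o(1))\ell$ in expectation [13].

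## 5 Hardness Setup

**Assumption (LPN).** An LPN sample with secret $s\in\mathbb F_2^{d^2}$ is a pair $(\alpha,\langle\alpha,s\rangle+e)$, where $\alpha$ is uniform and $e\sim\mathrm{Bernoulli}(1/4)$. We assume that no randomized algorithm running in time $2^{O(d)}$ distinguishes such samples, for uniform $s$, from uniform pairs with constant advantage for all large $d$.

Hardness of this strength is used in cryptography [18]. The algorithm of Blum, Kalai and Wasserman [19] takes time $2^{O(d^2/\log d)}$.

**Users.** Read $s$ as a polynomial of degree less than $d$ over $\mathbb F_{2^d}$. Let $s_1,\dots,s_m\in\mathbb F_2^d$ be its values at $m\le2^d$ distinct points. The users are the triples $(b,\alpha,z)\in[m]\times\mathbb F_2^d\times\mathbb F_2$, so $n=m2^{d+1}$. Such a user has *type* $b$, and is honest exactly when $z=\langle\alpha,s_b\rangle$.

For a $d$-element set $A\subseteq[m]$, an *$A$-panel* contains one user of each type in $A$. Its sign $\zeta$ is $+1$ if it has an even number of dishonest members, and $-1$ otherwise.

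**Lemma 5.** *Given $A$, a number $\mu\in[-1/2,1/2]$ and one sample, we can efficiently generate an $A$-panel. For an LPN sample, the panel has density $1+\mu\zeta$ relative to the uniform law. For a uniform sample, it is uniform.*

*Proof.* Let the sample be $(\alpha,z)$, and flip $z$ with probability $1/2-\mu$. The map $s\mapsto(s_b)_{b\in A}$ is an $\mathbb F_2$-linear bijection. So we can compute jointly uniform vectors $\alpha_b$ with $\sum_{b\in A}\langle\alpha_b,s_b\rangle=\langle\alpha,s\rangle$ for all $s$. Choose bits $z_b$ uniformly subject to $\sum_bz_b=z$, and output the users $(b,\alpha_b,z_b)$. For an LPN sample, $\mathbb E\zeta=\mu$ and the panel is uniform given $\zeta$. For a uniform sample, all $\alpha_b$ and $z_b$ are independent and uniform. ∎

**Baseline.** Both constructions below have $k=\ell=1$, unit values, and known parameters shared by all honest users. EXP4 has regret $O(\sqrt{MT\ln N})$ with $M$ actions and $N$ experts [20]. With one expert for each candidate $H$, it has regret $O(\sqrt{nMT})$ on these instances. The obstacles are therefore purely computational.

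## 6 Hardness Results

**The order of flags is necessary.** In the *unordered* variant of Protocol 1, the coalition sees all honest responses before choosing its own, and the platform receives the responses without their order.

**Theorem 2.** *Assume LPN, and fix $\phi,p,\kappa>0$. In the unordered variant with $k=\ell=1$, no $\mathrm{poly}(n,M,T)$-time algorithm guarantees*
$$\mathrm{Util}(\mathrm{ALGO})\ge\phi\,\mathrm{Util}(\mathrm{OPT})-(nM)^pT^{1-\kappa}.$$

*Proof.* Choose a constant integer $\nu$ with $(3/4)^\nu\le\phi/10$. Set $m=\nu d$ and $M=4^m$, and give each item prior odds $2^{-m}$ of being fake. Partition $[m]$ into $\nu$ sets of size $d$. Each item is seen by one independent uniform panel for each set. Honest users have $\theta_u=(1/2,1)$.

On a fake item, everyone flags. On a true item, the panels act independently. Let $\chi=(-1)^{\text{number of non-flags}}$ for a panel. The coalition gives the panel's responses the density
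$$1+\tfrac13(1-\zeta)\chi=\Big(1+\frac\chi3\Big)\Big(1-\frac{\chi}{3+\chi}\,\zeta\Big) \tag{4}$$
relative to the uniform law. This is feasible. If $\zeta=1$, the density is uniform. If $\zeta=-1$, some member is dishonest, and summing out that member's response leaves the others uniform. The coalition can therefore sample its responses conditionally on the honest ones.

With probability at least $4^{-m}$, all viewers of an item are honest and all flag. Its posterior is then $1/2$. Hence $\mathrm{Util}(\mathrm{OPT})\ge(1-1/e)T/2\ge0.3T$. For a suitable $T=2^{O(d)}$, the supposed algorithm earns at least $0.2\phi T$.

We can simulate this instance from LPN samples. For a fake item, draw uniform panels. For a true item, draw each panel's responses from the first factor in (4). Then draw the panel by Lemma 5 with $\mu=-\chi/(3+\chi)\in\{-1/4,1/2\}$.

If the samples are uniform instead, the viewers are independent of labels and responses. A true item is flagged unanimously with probability $(4/3)^\nu2^{-m}$, so every posterior is at most $(3/4)^\nu$. Every algorithm then earns at most $0.1\phi T$. Accepting with probability equal to the average utility per epoch distinguishes the two cases with advantage $\phi/10$, in time $2^{O(d)}$. ∎

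**The exponent $2/3$ is optimal.** We return to Protocol 1. The next coalition hides the efficiently usable evidence against it in the labels of unflagged items, which are costly to check.

**Theorem 3.** *Assume LPN, and fix $p,\kappa>0$. No $\mathrm{poly}(n,M,T)$-time algorithm guarantees $\mathrm{Regret}\le(nM)^pT^{2/3-\kappa}$ for $k=\ell=1$. This holds even if each item has one viewer and the coalition sees no honest response.*

*Proof.* Suppose such an algorithm exists. For a large constant $C$ divisible by $4$, set
$$M=m=Cd,\qquad\delta=2^{-Cd/4},\qquad\gamma=2^{-d}\Big/\binom Md,\qquad T=\lceil(\gamma/\delta)^3\rceil.$$
Then $(2eC)^{-d}\le\gamma\le2^{-d}$ and $\gamma\delta T\ge\gamma^2T^{2/3}$. For $C$ large enough, as $d\to\infty$,
$$(3/4)^M=o(\gamma\delta),\qquad(nM)^pT^{2/3-\kappa}=o(\gamma\delta T),\qquad(\gamma\delta)^2T\ge2^d. \tag{5}$$
Let $X$ be the algorithm's total utility, and let $\mathcal E$ be the event $X\ge(3/4-\gamma\delta/2)T$. We compare the probability of $\mathcal E$ in three worlds. In each world, the epochs are independent given $s$.

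*The real world.* Item $b\in[M]$ has prior $1/2$, label $y_b$, and one uniform viewer of type $b$. Honest users have $(\theta_0,\theta_1)=(1/4,3/4)$. Write $\xi_A=\prod_{b\in A}(1-2y_b)$.

In each epoch the coalition draws a uniform $d$-element set $A$. If the viewers of these items have sign $\zeta=-1$, it takes the first item $j\in A$ with a dishonest viewer. That viewer flags with probability $\theta_{y_j}(1+2\delta\xi_A)$. All other viewers imitate honest users.

Each item receives an honest flag with probability $1/4$, independently, and is then fake with probability $3/4$. So OPT earns at least $\frac34(1-(3/4)^M)$ per epoch, and (5) gives
$$\mathbb EX\ge\tfrac34T-o(\gamma\delta T). \tag{6}$$

Let $P_0$ be the law of an epoch's labels and responses when everyone is honest. Given the viewers, the real law has density in $[1-6\delta,1+6\delta]$ relative to $P_0$. Thus flagged items have posterior $3/4\pm O(\delta)$, and unflagged items have posterior $1/4\pm O(\delta)$.

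By Azuma's inequality, $X\le\frac34T+O(\delta T)$ except with probability $\exp(-\Omega(2^d))$. Together with (6), this gives $\Pr(\mathcal E)=\Omega(\gamma)$.

Let $Q$ count the checks of unflagged items, including expired ones. Then $\mathbb EX\le(\frac34+O(\delta))T-\frac12\mathbb EQ$, so (6) also gives $\mathbb EQ=O(\delta T)$.

*The twin world.* Draw $A$ and the viewers as before. Now give the labels the density $1+\delta(1-\zeta)\xi_A$ relative to the uniform law, and let everyone respond honestly.

The viewers, the responses and the labels of flagged items have the same joint law in the real and twin worlds. To see this, condition on $A$ and the viewers. If $\zeta=1$, the worlds coincide. If $\zeta=-1$, both have density $1+2\delta\xi_A$ relative to $P_0$ on the event that $j$ is flagged. Both also give the items other than $j$ their $P_0$ law. By subtraction, they agree on the event that $j$ is unflagged, once $y_j$ is hidden.

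Include all this common data in the algorithm's history. The only further observations are the $Q$ labels of unflagged items. Each has conditional mean $1/4\pm O(\delta)$ in both worlds. By the chain rule, the KL divergence of the real history from the twin history is $O(\delta^2\,\mathbb EQ)=O(\gamma^3)$. By Pinsker's inequality, in the twin world
$$\Pr(\mathcal E)\ge\Omega(\gamma)-O(\gamma^{3/2})=\Omega(\gamma).$$

The twin world can be simulated from LPN samples. Draw $A$, then labels with density $1+\delta\xi_A$, then honest responses. Draw the $A$-panel by Lemma 5 with $\mu=-\delta\xi_A/(1+\delta\xi_A)$, and draw the other viewers uniformly.

*The null world.* Run the same simulation on uniform samples. The viewers now carry no information, and the labels have the exchangeable density $1+\delta\,\mathbb E_A\xi_A$. All flagged items have the same posterior, which exceeds that of the unflagged items. Checking the first flagged item is therefore optimal.

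Let $E_b$ be the event that $b$ is the first flagged item and is fake. Then $P_0(E_b)=\frac342^{-b}$. Under $P_0$ given $E_b$, the signs $1-2y_{b'}$ are independent. Their means are $1/2$ for $b'<b$, $-1$ for $b'=b$, and $0$ for $b'>b$. Hence, in the null world,
$$\sum_{b\le M}\Pr(E_b)\le\frac34+\frac34\gamma\delta\sum_{b\le M}2^{-b}\left[\binom{b-1}{d}-2\binom{b-1}{d-1}\right].$$
Since $\sum_{b\ge1}2^{-b}\binom{b-1}{i}=1$ for every $i\ge0$, the last sum equals $-1$ when extended to all $b$. Its terms with $b>M\ge3d$ are nonnegative, so the displayed sum is at most $-1$.

The probability that nothing is flagged is at most $2^{1-M}=o(\gamma\delta)$. Every algorithm therefore earns at most $\frac34-\frac23\gamma\delta$ per epoch in conditional expectation. By (5) and Azuma's inequality, $\Pr(\mathcal E)\le\exp(-\Omega(2^d))$.

Repeat the simulation $\lceil\gamma^{-2}\rceil$ times with new samples, and accept if $\mathcal E$ ever occurs. This distinguishes LPN samples from uniform ones with advantage $1-o(1)$, in time $2^{O(d)}$. ∎

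## 7 Conclusions

When flags are cast in a recorded order, or in secret, a platform can efficiently compete with the best use of its honest users, however many others collude. For one-epoch news it recovers their full value, with a regret exponent that is optimal in polynomial time under LPN. If a coalition can respond last without this being recorded, the same assumption rules out every constant fraction of that value.

We have not optimized the running time or the dependence on $n$ and $M$, and we report no experiments. Our analysis does not cover a coalition that also controls who sees each item, which is the main extension left open.
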